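# The Possible Orders of Convergence of an Implicit Algorithm for the Split Fixed Point and Convex Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicit algorithm of Guo, Kang, and Kwun has the same limit for all admissible step sizes. We determine exactly how its order of convergence can depend on the step size, for consistent problems whose net is not constant. For split feasibility problems, an order below $1/2$ is shared by all step sizes and by Tikhonov regularization. Between $1/2$ and $1$, the order can be any lower limit of continuous functions of the step size, independently of the Tikhonov order, already for a convexly constrained linear system in $\mathbb R^4$. For split fixed point problems with nonexpansive mappings, the order functions are exactly the $[0,1]$-valued lower limits $g$ of continuous functions with $\inf g\ge \sup g/(4-2\sup g)$. All of these occur in $\mathbb R^3$, but not all in the plane.

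## 1. Introduction

Many inverse problems in imaging constrain both an unknown and its measurements. Censor and Elfving [1] modelled this by the split feasibility problem
$$x\in C,\qquad Ax\in Q,\tag{1}$$
where $C\subset H_1$ and $Q\subset H_2$ are closed convex sets in Hilbert spaces and $A$ is bounded and linear. The choice $Q=\{b\}$ gives the constrained linear system
$$x\in C,\qquad Ax=b.\tag{2}$$
Byrne's CQ algorithm [2] iterates $P_C(I-\delta A^*(I-P_Q)A)$ and in general converges only weakly. Tikhonov regularization restores norm convergence: if (1) is solvable, the solution of
$$\min_{x\in C}\ \tfrac12\|(I-P_Q)Ax\|^2+\tfrac\alpha2\|x\|^2\tag{3}$$
tends to the least-norm solution as $\alpha\to0$ [3]. No step size appears in (3).

Given nonexpansive mappings $U:C\to C$ and $V:Q\to Q$, the split fixed point problem (cf. [4]) asks for
$$x\in\operatorname{Fix}(U)\quad\text{with}\quad Ax\in\operatorname{Fix}(V).\tag{4}$$
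Guo, Kang, and Kwun [5] adapted the schemes of Browder [6] and Marino and Xu [7] to (4):
$$x_t=t\zeta f(x_t)+(I-tB)UP_C\big(x_t-\delta A^*(I-VP_Q)Ax_t\big).\tag{5}$$
Here $f$ is a contraction and $B$ is strongly positive. For solvable problems and $0<\delta<1/\|A\|^2$, they proved that $x_t$ converges strongly as $t\to0$ to a point $p$ that does not depend on $\delta$. They gave no rate.

Rates are known under further hypotheses. Neubauer [8] treats Tikhonov regularization of (2) under source conditions and boundary smoothness. Monotone operators are treated in [9, 10], and Halpern's iteration under Hölder error bounds in [11]. Linear regularity passes to CQ-type operators [12], and Hölder regularity of combinations of averaged operators is studied in [13, 14]. In these regularity results the step size affects only constants. Sulaver [15] obtains sharp convergence thresholds when the parameters of a split iteration tend to zero. We know of no published description of how the actual order on a given problem varies with a fixed step size.

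Our purpose is to give that description for (5). The *order* is the supremum of the exponents $a$ with $\|x_t-p\|=O(t^a)$. We assume that the problem is solvable and that the net is not constant.

* For (1), only the truncated order $\min\{\text{order},1/2\}$ is independent of $\delta$, and it agrees with that of Tikhonov regularization. Theorem 9 determines all order functions. For example, one system (2) in $\mathbb R^4$ has order $1$ at every rational step size and order $1/2$ at every irrational one. On another, (3) has order $1$ while (5) has order $1/2$ for every step size. Both systems satisfy Slater's condition.
* For (4), order $a$ at one step size guarantees order $a/(4-2a)$ at every other. Apart from a regularity condition on the order function, there is no further restriction, already in $\mathbb R^3$. In the plane there is one (Theorem 14).

The regularity condition is the one that characterizes pointwise Hölder exponents of continuous functions [16, 17]. Convex boundaries that oscillate across scales were used by Shapiro [18] to make a projection nondifferentiable. Skew rotations are a standard source of counterexamples and appear in this setting in [15].

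## 2. Preliminaries

All Hilbert spaces are real. We write $P_C$ for the metric projection and $N_C$ for the normal cone, so that $z=P_Cv$ exactly when $v-z\in N_C(z)$. The letter $K$ denotes positive constants that may depend on the problem and the step sizes, but not on the regularization parameters. We write $X\asymp Y$ if $X\le KY$ and $Y\le KX$. For a differentiable convex function $\Lambda$, put
$$D_\Lambda(y,y')=\Lambda(y)-\Lambda(y')-\langle\nabla\Lambda(y'),y-y'\rangle .$$

**Definition 1.** A mapping is *nonexpansive* if it is $1$-Lipschitz, and a *$\kappa$-contraction* if it is $\kappa$-Lipschitz with $0<\kappa<1$. A bounded linear operator $B$ is *strongly positive* with coefficient $\bar\gamma>0$ if $\langle Bx,x\rangle\ge\bar\gamma\|x\|^2$ for all $x$.

**Definition 2.** The class $\mathcal L$ consists of the functions $g:(0,1)\to[0,1]$ of the form $g=\liminf_k g_k$ pointwise, with each $g_k$ continuous. By truncation, the $g_k$ may be taken with values in any closed interval containing the range of $g$.

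**Lemma 3** (see [19, 20]). *Let $H$ be a Hilbert space.*

1. *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*
2. *If $T:H\to H$ is nonexpansive, then $\operatorname{Fix}(T)$ is closed and convex, and $W=I-T$ satisfies $\langle Wx-Wy,x-y\rangle\ge\frac12\|Wx-Wy\|^2$.*
3. *If $M$ is monotone and $I+M$ is onto, then $(I+M)^{-1}$ is nonexpansive. This applies to $M=\partial\Psi+S$, where $\Psi$ is proper, lower semicontinuous and convex, and $S$ is bounded, linear and skew.*
4. *If $\Lambda$ is convex with a nonexpansive gradient, then $D_\Lambda(y,y')\ge\frac12\|\nabla\Lambda(y)-\nabla\Lambda(y')\|^2$.*

The next lemma uses the usual method of convex interpolation by tangent planes.

**Lemma 4.** *Let $\Lambda,\varphi:\mathbb R^2\to\mathbb R$ vanish at $0$. Suppose that $\Lambda$ is convex and differentiable, $\nabla\Lambda(0)=0$, and*
$$|\varphi(y)-\varphi(y')|^2\le D_\Lambda(y,y')\quad\text{for all }y,y'.\tag{6}$$
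*Then $\varphi^2\le\Lambda$, and there is a convex function $c$ on $\mathbb R^2\times\mathbb R$ such that*
$$0\le c(y,\xi)\le3\Lambda(y)+2\xi^2\tag{7}$$
*and, for each $y$, the number $-\varphi(y)$ is a subgradient of $c(y,\cdot)$ at $\varphi(y)$.*

*Proof.* Taking $y'=0$ in (6) gives $\varphi^2\le\Lambda$. Let $c$ be the supremum over $y'$ of the affine functions
$$\ell_{y'}(y,\xi)=\Lambda(y')+\langle\nabla\Lambda(y'),y-y'\rangle-\varphi(y')\xi+\tfrac12\varphi(y')^2 .$$
Then $c\ge\ell_0=0$. Write $\varphi=\varphi(y)$. By (6),
$$\ell_y(y,\xi)\le c(y,\xi)\le\Lambda(y)+\max_{r\in\mathbb R}\big\{-(\varphi-r)^2-r\xi+\tfrac12r^2\big\}=\ell_y(y,\xi)+\tfrac12(\xi-\varphi)^2 .$$
The two bounds agree at $\xi=\varphi$, which gives the subgradient. The upper bound equals $\Lambda(y)+\varphi^2-2\varphi\xi+\xi^2/2$, which gives (7). $\square$

## 3. Main Results

Let $C,Q,A,U,V$ be as in (4), with $A\neq0$ and with nonempty solution set $\Omega$. Rescaling $H_2$ and $\delta$, we assume $\|A\|=1$, so the admissible step sizes are $0<\delta<1$. Let $B$ be strongly positive on $H_1$ with coefficient $\bar\gamma$, let $f$ be a $\kappa$-contraction on $H_1$, and let $0<\zeta<\bar\gamma/\kappa$. We call $(B,\zeta,f)$ a *regularizer*. Put
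$$\mu=\bar\gamma-\zeta\kappa,\qquad G=A^*(I-VP_Q)A,\qquad T_\delta=UP_C(I-\delta G).$$

**Algorithm 5** (see [5]). For small $t>0$, let $x_{t,\delta}$ solve $x=t\zeta f(x)+(I-tB)T_\delta x$.

**Remark 6.** Lemma 3(2) gives
$$\langle Gx-Gy,x-y\rangle\ge\tfrac12\|Gx-Gy\|^2,\tag{8}$$
so $I-\delta G$ and $T_\delta$ are nonexpansive. Also $\|I-tB\|\le1-t\bar\gamma+t^2\|B\|^2/2$. Hence, for $t\le\min\{1/2,\mu/\|B\|^2\}$, the right side in Algorithm 5 is a contraction with constant $1-t\mu/2$. Thus $x_{t,\delta}$ is well defined and is continuous in $(t,\delta)$.

The limit $p$ is the unique point of $\Omega$ for which
$$u:=\zeta f(p)-Bp\quad\text{satisfies}\quad\langle u,q-p\rangle\le0\quad(q\in\Omega).$$
The net is constant exactly when $u=0$. We call the problem *nontrivial* if $\Omega\ne\emptyset$ and $u\ne0$.

When $U=I$, we also consider the *Tikhonov path* $w_\alpha$, the unique solution of the strongly monotone variational inequality
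$$\alpha(p+u-w)-Gw\in N_C(w).\tag{9}$$
If $V=I$, this is the minimizer of (3) with the penalty centred at $p+u$. For $B=I$ and $f=0$, that centre is $0$.

**Definition 7.** Put $e_\delta(t)=\|x_{t,\delta}-p\|$ for $0<\delta<1$ and, when $U=I$, put $e_0(t)=\|w_t-p\|$. Define
$$\operatorname{ord}(\delta)=\liminf_{t\to0^+}\frac{\log e_\delta(t)}{\log t},$$
where the quotient is $+\infty$ if $e_\delta(t)=0$. The *order function* is the restriction of $\operatorname{ord}$ to $(0,1)$.

**Lemma 8.** *For a nontrivial problem and $0<\delta<1$, we have $t/K\le e_\delta(t)\le K$ for small $t$, and the order function belongs to $\mathcal L$. Replacing the regularizer by $B=I$, $\zeta f\equiv p+u$ changes $e_\delta(t)$ by at most a constant factor.*

*Proof.* Translate so that $p=0$, replacing $\zeta f$ by $\zeta f(\cdot+p)-Bp$. Write $T=T_\delta$ and $x=x_{t,\delta}$. Remark 6 gives $\|x\|\le2\|u\|/\mu$. We have $x-Tx=tw$ with $w=\zeta f(x)-BTx$, and $\|w-u\|\le K\|x\|$. Since $t\|w\|\le2\|x\|$, it follows that $t\le K\|x\|$.

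Thus the order lies in $[0,1]$. It is the lower limit, as $k\to\infty$, of the continuous functions
$$\delta\mapsto\min\{\log e_\delta(t)/\log t:\ 2^{-k-1}\le t\le2^{-k}\}.$$

Let $\tilde x=tu+(1-t)T\tilde x$ and $Fx=Bx-\zeta(f(x)-f(0))$. Then
$$(I-T)x=t(u-Fx+O(t)),\qquad (I-T)\tilde x=t(u-\tilde x+O(t)).$$
Monotonicity of $I-T$ gives $\langle Fx-\tilde x,x-\tilde x\rangle\le Kt\|x-\tilde x\|$. Now use $\langle Fx,x\rangle\ge\mu\|x\|^2$, $\|Fx\|\le K\|x\|$, and $t\le K\min\{\|x\|,\|\tilde x\|\}$. We obtain
$$\mu\|x\|^2+\|\tilde x\|^2\le K\|x\|\,\|\tilde x\|,$$
so $\|x\|\asymp\|\tilde x\|$. $\square$

We may therefore assume in the proofs that $p=0$ and
$$x=x_{t,\delta}=tu+(1-t)z,\qquad z=T_\delta x.\tag{10}$$
Then $\|z\|\le\|x\|\le\|u\|$ and $x-z=t(u-z)$.

Conversely, an example of the form (10) works for every regularizer on the same space. Indeed, $B-\zeta f$ is Lipschitz and strongly monotone, hence onto. So we can translate the example to a point $p$ with $\zeta f(p)-Bp=u$.

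### 3.1. Split Feasibility Problems

**Theorem 9.**

1. *For a nontrivial problem with $U=I$ and for all $0<\delta<1$,*
$$\min\{\operatorname{ord}(\delta),\tfrac12\}=\min\{\operatorname{ord}(0),\tfrac12\}.$$
2. *Let $g_k:[0,1]\to[\frac12,1]$ be continuous functions, and fix any regularizer on $\mathbb R^4$. There is a nontrivial system (2) in $\mathbb R^4$, with $U=V=I$ and a solution in the interior of $C$, such that for every $\delta\in[0,1)$,*
$$\liminf_{t\to0^+}\frac{\log e_\delta(t)}{\log t}=\liminf_k g_k(\delta),\qquad \limsup_{t\to0^+}\frac{\log e_\delta(t)}{\log t}=\limsup_k g_k(\delta).$$
3. *A function $g$ is the order function of a nontrivial problem with $U=V=I$ if and only if $g\in\mathcal L$ and $\min\{g,\frac12\}$ is constant. Each such $g$ occurs for a system (2) with $\dim H_1\le4$.*

*Proof.* **Step 1: comparison with the Tikhonov path.** Let $U=I$, $\alpha=t/\delta$ and $w=w_\alpha$. Then (10) reads
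$$\alpha(u-z)-Gx\in N_C(z),\qquad x=tu+(1-t)z,\qquad t=\alpha\delta.\tag{11}$$
For $\delta=0$, system (11) is exactly (9). Monotonicity of $N_C$ and (8) give
$$\alpha\|z-w\|^2\le-\langle Gx-Gw,z-w\rangle\le-\tfrac12\|Gx-Gw\|^2+\|Gx-Gw\|\,\|x-z\|\le\tfrac12\|x-z\|^2 .$$
As $\|x-z\|\le2t\|u\|$, we obtain
$$\|z-w_\alpha\|+\|x-w_\alpha\|\le K\sqrt t.\tag{12}$$
This proves part 1.

**Step 2: a convex function encoding the $g_k$.** Approximate each $g_k$ within $1/k$ by a Lipschitz function with values in $[\frac12,1]$, extended by constants outside $[0,1]$. Repeat each approximant finitely many times, and prepend finitely many constant functions. This yields $j$-Lipschitz functions $\gamma_j:\mathbb R\to[\frac12,1]$, $j\ge1$, with the same pointwise lower and upper limits on $[0,1]$ as the $g_k$.

For $y\in\mathbb R^2\setminus\{0\}$, put
$$\theta(y)=\frac{y_2}{\max\{|y_1|,|y_2|\}},\qquad \chi_j(y)=\big(1-\big|j+\log_2\|y\|\big|\big)_+,$$
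$$\varphi_j(y)=j^{-4}\chi_j(y)\,2^{-j\gamma_j(\theta(y))}.$$
Set $\varphi_j(0)=0$ and $\varphi=\sum_{j\ge1}\varphi_j$. At each point at most two $\chi_j$ are nonzero, and they sum to $1$ when $0<\|y\|\le\frac12$.

On the support of $\chi_j$, the gradients of $\chi_j$ and $\theta$ are $O(2^j)$ almost everywhere. The function $2^{-j\gamma_j}$ is bounded by $2^{-j/2}$ and is $j^22^{-j/2}$-Lipschitz. Hence $\varphi_j$ is $L_j$-Lipschitz with $L_j=K_1j^{-2}2^{j/2}$, where $K_1$ is an absolute constant.

Let $P_j$ be the projection onto the disc of radius $2^{1-j}$ centred at $0$. Then $\varphi_j=\varphi_j\circ P_j$. Moreover, $P_j$ is the gradient of the convex function $\Lambda_j(y)=\frac12(\|y\|^2-\|y-P_jy\|^2)$. Define $\Lambda=8\sum_jL_j^2\Lambda_j$. For $\|y\|\le\rho\le\frac12$,
$$\|\nabla\Lambda(y)\|\le K\sum_jj^{-4}\min\{2^j\rho,1\}\le K|\log\rho|^{-3},\qquad \Lambda(y)\le K\rho\,|\log\rho|^{-3}.\tag{13}$$
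The gradient series converges uniformly on $\mathbb R^2$, and $\nabla\Lambda(0)=0$.

At most four terms contribute to $\varphi(y)-\varphi(y')$. So Lemma 3(4) gives
$$|\varphi(y)-\varphi(y')|^2\le4\sum_jL_j^2\|P_jy-P_jy'\|^2\le D_\Lambda(y,y').$$
Let $c$ be the function provided by Lemma 4.

**Step 3: the system.** Write points of $\mathbb R^4$ as $(h,y,\xi)\in\mathbb R\times\mathbb R^2\times\mathbb R$, and take
$$C=\{h+c(y,\xi)\le y_1+y_2\},\qquad A(h,y,\xi)=y,\qquad b=0,\qquad u=(1,(0,-1),0).$$
We have $0\in\Omega$ and $\langle u,q\rangle\le0$ on $\Omega$, so $p=0$. The solution $(-1,0,0)$ is interior to $C$.

Fix $\delta\in[0,1)$, and let $z=(h,y,\xi)$ solve (11). By [3] and (12), $z\to0$ as $\alpha\to0$, so we may assume $|h|\le\frac12$. The normal vector in (11) has first coordinate $\alpha(1-h)>0$. Hence $z$ lies on the boundary of $C$, and that vector equals
$$\alpha(1-h)\big(1,\ c_y-(1,1),\ c_\xi\big)\quad\text{for some }(c_y,c_\xi)\in\partial c(y,\xi).$$
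The remaining coordinates of (11) give
$$\xi+(1-h)c_\xi=0,\qquad (1-t+\alpha)\,y=\alpha\big[(1,\delta)-h(1,1)-(1-h)c_y\big].\tag{14}$$

**Step 4: asymptotics.** By Lemma 4 and monotonicity of $\partial c(y,\cdot)$, we have $(c_\xi+\varphi(y))(\xi-\varphi(y))\ge0$. With (14), this places $\xi$ between $\varphi(y)$ and $(1-h)\varphi(y)$. Hence
$$\tfrac12\varphi(y)\le\xi\le2\varphi(y).$$

Subgradients of $c$ are locally bounded, so (14) gives $\|y\|\le\rho:=K_2\alpha$ for some constant $K_2$. For $\|y'\|\le2\rho$, estimates (7) and (13) yield
$$0\le c(y',\xi)\le3\Lambda(y')+8\Lambda(y)=O(\alpha|\log\alpha|^{-3}).$$
The subgradient inequality on the disc of radius $\rho$ about $y$ now shows that $c_y=O(|\log\alpha|^{-3})$. Also $h=y_1+y_2-c(y,\xi)=O(\alpha)$. Returning to (14),
$$y=\alpha\big[(1,\delta)+O(|\log\alpha|^{-3})\big],\qquad\theta(y)=\delta+O(|\log\alpha|^{-3}).$$

If $\chi_j(y)>0$, then $j=\log_2(1/\alpha)+O(1)$, and therefore $\gamma_j(\theta(y))=\gamma_j(\delta)+o(1)$. Since $\|x\|\asymp\alpha+\varphi(y)$ and $\gamma_j\le1$, we conclude that
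$$\|x\|=\alpha^{o(1)}\sum_j\chi_j(y)\,\alpha^{\gamma_j(\delta)}.$$
The sum is a convex combination of at most two consecutive terms. Because $y$ depends continuously on $\alpha$, for every large $j$ there is a small $\alpha$ with $\|y\|=2^{-j}$. For that $\alpha$, only the $j$th term remains. Thus $\log\|x\|/\log\alpha$ has the same lower and upper limits as $\gamma_j(\delta)$. This proves part 2.

**Step 5: the classification.** Necessity in part 3 follows from part 1 and Lemma 8.

Suppose that $g=\liminf g_k\in\mathcal L$ takes values in $[\frac12,1]$. Modify $g_k$ outside $[\frac1{k+2},1-\frac1{k+2}]$ so that it is continuous on $[0,1]$, and apply part 2. We may also assign $g_k(0)$ any fixed value in $[\frac12,1]$, so the Tikhonov order can be prescribed independently.

It remains to realize the constants $a\in[0,\frac12)$. In $\mathbb R^2$, take
$$C=\{(h,y):y\ge\psi(h)\},\qquad A(h,y)=y,\qquad b=0,\qquad u=(1,0).$$
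Here $\psi(h)=h_+^{(1+a)/(2a)}$ if $a>0$, and $\psi(h)=\int_0^{h_+}e^{-1/r}dr$ if $a=0$. Then $w_\alpha=(h,\psi(h))$, where $(1+\alpha)\psi(h)\psi'(h)=\alpha(1-h)$. So $\operatorname{ord}(0)=a$, and part 1 gives $\operatorname{ord}\equiv a$. $\square$

**Example 10.** Part 2 gives the following systems.

(a) With $g_k(\delta)=\max\{\frac12,1-k\delta\}$, Tikhonov regularization has error $\alpha^{1+o(1)}$, while Algorithm 5 has error $t^{1/2+o(1)}$ for every step size. Replacing $g_k$ by $\frac32-g_k$ exchanges the two orders.

(b) With $g_k(\delta)=(1+\delta)/2$, the error is $t^{(1+\delta)/2+o(1)}$.

(c) Put $d_k=\operatorname{dist}(k!\,\delta,\mathbb Z)$ and $g_k(\delta)=1-\min\{\frac12,(k+1)d_k\}$. For rational $\delta$, eventually $d_k=0$, so the order is $1$. For irrational $\delta$, the inequality $(k+1)d_k<\frac12$ forces $d_{k+1}=(k+1)d_k>0$, so it cannot hold for all large $k$. The order is then $\frac12$.

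In each case the affine set $\{Ax=b\}$ meets the interior of $C$. The problem is therefore boundedly linearly regular, and the CQ algorithm converges linearly for every step size (see [12]). The dependence on $\delta$ is not caused by a poor error bound.

### 3.2. Split Fixed Point Problems

For $0\le a\le1$, put
$$\Phi(a)=\frac a{4-2a}.$$

**Proposition 11.** *Consider a nontrivial problem and step sizes in $(0,1)$.*

1. *If $e_\delta(t)=O(t^a)$ with $0<a\le1$, then $e_\sigma(t)=O(t^{\Phi(a)})$ for every step size $\sigma$.*
2. *If $\dim H_1\le2$, $\delta_1<\sigma<\delta_2$, and $e_{\delta_i}(t)=O(t^{1/2})$ for $i=1,2$, then $e_\sigma(t)=O(t^{1/4})$.*

*Proof.* Work with (10), and let $t\le\frac12$ and $t'=t/(1-t)$. Then $x-z=t'(u-x)$. We begin with a form of the descent estimate in [5]. By (8),
$$2\delta(1-\delta)\langle Gx,x\rangle\le\|x\|^2-\|z\|^2\le2\langle x-z,x\rangle=2t'\langle u-x,x\rangle .$$
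Hence
$$\|x\|^2\le\langle u,x\rangle,\qquad\tfrac12\|Gx\|^2\le\langle Gx,x\rangle\le Kt\langle u,x\rangle.\tag{15}$$

Let $y=x_{s,\sigma}$ with $s\le t$, and put $s'=s/(1-s)$ and $E=\langle u,y\rangle$. Since $UP_C$ is nonexpansive,
$$\|x-y-t'(u-x)+s'(u-y)\|\le\|x-y-\delta Gx+\sigma Gy\|.$$
Squaring and using the monotonicity of $G$, we get
$$t'\langle u-x,y-x\rangle\le s'\langle u-y,y-x\rangle+(\sigma-\delta)\langle Gy,x-y\rangle+\|Gx\|^2+\|Gy\|^2.$$
The inner product on the left is at least $E-2\|u\|\|x\|$. The first one on the right is at most $E+2\|u\|\|x\|$. Applying (15) to both $x$ and $y$ gives, for some $K_0\ge1$,
$$tE\le K_0(t\|x\|+sE)+(\sigma-\delta)\langle Gy,x\rangle .$$
Therefore
$$tE\le2K_0t\|x\|+2(\sigma-\delta)\langle Gy,x\rangle\qquad\text{if }s\le t/(2K_0).\tag{16}$$

Since $\|Gy\|\le K\sqrt{sE}$, inequality (16) implies $E\le K(\|x\|+s\|x\|^2/t^2)$. Under the hypothesis of part 1, take $t=2K_0s^{1/(2-a)}$ for small $s$. Then
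$$\|y\|^2\le E\le Ks^{a/(2-a)},\tag{17}$$
which proves part 1.

For part 2, (17) gives $E=O(s^{1/3})$, which settles dimension one. In dimension two, choose orthonormal coordinates with $u=(\|u\|,0)$, and write $Gy=(v_1,v_2)$. Then $y_1=E/\|u\|=O(s^{1/3})$, and we must bound $y_2$.

Fix $\varepsilon>0$ so small that $t=\varepsilon E^2$ satisfies $t\le\frac12$ and $4K_0\|x_{t,\delta_i}\|\le E$ for $i=1,2$. If $s>t/(2K_0)$, then $\|y\|^2\le E\le K\sqrt s$ and we are done. Otherwise $E\ge\sqrt s/K$, and (16) gives
$$(\sigma-\delta_i)\langle Gy,x_{t,\delta_i}\rangle\ge tE/4\qquad(i=1,2).$$
Both points $x_{t,\delta_i}$ have nonnegative first coordinate by (15), and the factors $\sigma-\delta_i$ have opposite signs. So for one $i$ the first coordinate contributes a nonpositive amount. For that $i$ we have $|v_2|\,\|x_{t,\delta_i}\|\ge tE/4$, and hence $|v_2|\ge\varepsilon E^2$. On the other hand,
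$$|v_2y_2|\le\langle Gy,y\rangle+|v_1|y_1\le K(sE+\sqrt s\,E^{3/2})\le K\sqrt s\,E^{3/2}.$$
Thus $|y_2|\le K\sqrt{s/E}\le Ks^{1/4}$. $\square$

In the next two lemmas, $H_1=H_2=C=Q=\mathbb R^3$, $A=I$ and $u=(1,0,0)$. The first produces slow convergence at one scale $s$, for step sizes in one window. Its mapping $U$ contains a skew term that cancels the skew part of $\delta G$ precisely inside the window.

**Lemma 12.** *Let $a\in[0,1]$, $\beta\in[\Phi(a),1]$, $0<s\le\frac14$ and $\omega_-\le\omega_+$. Put $R=s^\beta$ and $\lambda=sR/8$. There are a nonexpansive $U$ vanishing on $\{\|v\|\le\lambda\}$ and a linear $V$ with $\|V\|\le1-s/4$ and $(Vv)_1=(1-s)v_1$, with the following properties. For $t,\delta\in(0,1)$ and $\delta'=\delta(1-t)$, the point $z=(h,\xi,\eta)$ in (10) satisfies:*

1. *$h\ge0$ and $\|z\|\le\min\{2R,\,2t^\beta/\delta\}$;*
2. *$\|z\|\le(2/d)\,s^{\beta-\Phi(a)}t^a$ if $0<d\le1$ and $\operatorname{dist}(\delta',[\omega_-,\omega_+])\ge d$;*
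3. *$\xi\ge R/8$ if $t=s$ and $\delta'\in[\omega_-,\omega_+]$.*

*Proof.* Put $\tau=s^{1/(2-a)}$, so that $s\le\tau$ and $R\le s^{\Phi(a)}=\tau/\sqrt s$. Define
$$J(h,\xi,\eta)=(0,\eta,-\xi),\qquad G=sI+\sqrt s\,J,\qquad V=I-G.$$
Then $\|V\|^2=1-s+s^2\le(1-s/4)^2$. Let
$$\Psi(z)=\tau(h-R\xi)_++\lambda\|z\|\quad\text{if }h\le R^2\text{ and }\xi\ge0,$$
and let $\Psi=+\infty$ otherwise. With $\ell(\eta)=\max\{\omega_-\eta,\omega_+\eta\}$, set
$$Mz=\partial\Psi(z)-\{\sqrt s\,\omega Jz:\ \omega\in\partial\ell(\eta)\}.$$

This operator is monotone. Indeed, $\omega\eta=\ell(\eta)$ for $\omega\in\partial\ell(\eta)$, so for $\xi,\xi'\ge0$,
$$\langle\omega'Jz'-\omega Jz,z-z'\rangle=\xi\big[\ell(\eta')-\ell(\eta)-\omega(\eta'-\eta)\big]+\xi'\big[\ell(\eta)-\ell(\eta')-\omega'(\eta-\eta')\big]\ge0 .$$

To see that $I+M$ is onto, fix $v$ and put $z(\omega)=(I+\partial\Psi-\sqrt s\,\omega J)^{-1}v$. By Lemma 3(3), this point exists and depends continuously on $\omega$. Its last coordinate satisfies $\eta(\omega_+)\ge0$, or $\eta(\omega_-)\le0$, or vanishes at some intermediate $\omega$. In each case the corresponding $\omega$ belongs to $\partial\ell(\eta(\omega))$.

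Thus $U=(I+M)^{-1}$ is nonexpansive. It vanishes on the stated ball because $\Psi\ge\lambda\|\cdot\|$ and $\Psi(0)=0$.

Equation (10) means $t(u-z)-\delta Gx\in Mz$, that is,
$$t(1-\delta s)u-(t+\delta's)z-\psi Jz\in\partial\Psi(z),\qquad\psi=\sqrt s\,(\delta'-\omega),\quad\omega\in\partial\ell(\eta).\tag{18}$$
Parts 1 and 2 are trivial if $z=0$. For $z\neq0$, put $q=t+\delta's+\lambda/\|z\|$. Then (18) becomes
$$qh+m+\nu_1=t(1-\delta s),\qquad q\xi+\psi\eta=Rm+\nu_2,\qquad q\eta=\psi\xi.\tag{19}$$
Here $0\le m\le\tau$, with $m=0$ if $h<R\xi$ and $m=\tau$ if $h>R\xi$. Also $\nu_1,\nu_2\ge0$, with $\nu_1=0$ if $h<R^2$ and $\nu_2=0$ if $\xi>0$.

If $h<0$, then $m=\nu_1=0$, contradicting the first equation. So $h\ge0$ and $m<t$. Put $r=(\xi^2+\eta^2)^{1/2}$. If $\xi=0$, then $r=0$. Otherwise $\nu_2=0$ and $r\sqrt{q^2+\psi^2}=Rm$. In all cases,
$$r\le\frac{R\min\{t,\tau\}}{\sqrt{q^2+\psi^2}},\qquad h\le R^2,\qquad h\le R\xi\le r\ \text{ if }t\le\tau.\tag{20}$$

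Since $q\ge\max\{t,\delta s\}$, we get $\|z\|\le2R$, which is at most $2t^\beta$ for $t\ge s$. For $t\le s$, we get $\|z\|\le2Rt/(\delta s)\le2t^\beta/\delta$. This proves part 1.

In part 2, $|\psi|\ge d\sqrt s$. Using (20), and $R^2\le R\tau/\sqrt s$ when $t>\tau$, we obtain
$$\|z\|\le\frac{2R\min\{t,\tau\}}{d\sqrt s}\le\frac{2R\,\tau^{1-a}}{d\sqrt s}\,t^a=\frac2d\,s^{\beta-\Phi(a)}t^a .$$

In part 3, suppose first that $z=0$. The second coordinate of (18) would give $Rm\le\lambda$. The first would give $\frac34s\le m+\lambda\le\frac14s$, which is impossible. So (19) applies.

As $\delta'\in[\omega_-,\omega_+]$, we have $\psi\eta\le0$. Then $q\eta^2=\psi\eta\xi\le0$, so $\eta=0$. Also $h\le R\xi$ by (20). If $h=R^2$, then $\xi\ge R$. Otherwise $\nu_1=0$ and $m\le q\xi/R$, so
$$\tfrac34s\le qh+m\le2q\xi/R\le2(2s\xi+\lambda)/R .$$
This gives $\xi\ge R/8$. $\square$

We now place infinitely many of these examples on nested shells of the same space.

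**Lemma 13.** *Let $a\in[0,1]$. For $n\ge1$, let $I_n$ be a compact interval, $0<d_n\le1$ and $\Phi(a)<\beta_n\le1$. There are nonexpansive $U,V$ on $\mathbb R^3$ with $\Omega=\{0\}$, and numbers $t_n\downarrow0$ and $s_n\in[t_{n+1},t_n]$, such that for all $\delta\in(0,1)$ and $t\in[t_{n+1},t_n]$:*

1. *$e_\delta(t)\le5t^{\beta_n}/\delta$;*
2. *$e_\delta(t)\le5t^a$ if $\operatorname{dist}(\delta,I_n)\ge2d_n$;*
3. *$e_\delta(s_n)\ge s_n^{\beta_n}/16$ if $\delta\in I_n$.*

*Proof.* Start with $\rho_1=d_1$. Given $\rho_n$, choose $s_n\le\frac14$ so small that
$$4s_n^{\beta_n}\le\rho_n,\qquad s_n^{\beta_n-\Phi(a)}\le d_n .$$
Let $U_n,V_n,R_n,\lambda_n$ come from Lemma 12 with parameters $a,\beta_n,s_n$ and window $[\min I_n-d_n,\max I_n]$. Put
$$\rho_{n+1}=\min\{d_{n+1},s_n\lambda_n/16\},\qquad t_n=\rho_n/2 .$$

Define $U(0)=V(0)=0$ and
$$U=U_n\ \text{ on }\{2\rho_{n+1}\le\|v\|\le\rho_n\},\qquad V=V_n\ \text{ on }\{\lambda_n/2\le\|v\|\le\rho_n\}.$$
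On their respective shells,
$$\|U_nv\|\le(\|v\|-\lambda_n)_+\le\|v\|-2\rho_{n+1},\qquad\|V_nv\|\le\|v\|-s_n\lambda_n/8\le\|v\|-2\rho_{n+1}.$$
If $v'$ is $0$ or lies in a later shell, then $v'$ and its image have norm at most $\rho_{n+1}$. The distance between the images of $v$ and $v'$ is therefore at most $\|v\|-\rho_{n+1}\le\|v-v'\|$.

So both mappings are nonexpansive, and we extend them to $\mathbb R^3$ by Lemma 3(1). The convex set $\operatorname{Fix}(V)$ contains $0$ and misses every sphere $\|v\|=\rho_n$. Hence $\Omega=\{0\}$.

*Suppose $\lambda_n/2\le t\le t_n$.* This range contains $s_n$. Let $x$ solve (10) for $U_n,V_n$, and put $v=(1-\delta)x+\delta V_nx$. By Lemma 12(1),
$$t\le x_1\le\|x\|\le t+2R_n\le\rho_n,\qquad 2\rho_{n+1}\le t/2\le v_1\le\|v\|\le\rho_n .$$
Thus $Vx=V_nx$ and $Uv=U_nv$, so $x=x_{t,\delta}$ by uniqueness. Since $\delta-d_n\le\delta(1-t)\le\delta$, all three claims follow from Lemma 12 and $x=tu+(1-t)z$.

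*Suppose $t_{n+1}\le t\le\lambda_n/2$.* On the ball of radius $\lambda_n$ we have $\|Uv\|\le2\rho_{n+1}$. The contraction in (10) therefore maps that ball into the ball of radius $t+2\rho_{n+1}\le\lambda_n$. Hence $e_\delta(t)\le t+2\rho_{n+1}\le5t$, which gives claims 1 and 2. $\square$

**Theorem 14.** *A function $g$ is the order function of Algorithm 5 for some nontrivial problem (4) if and only if*
$$g\in\mathcal L\qquad\text{and}\qquad\inf g\ge\frac{\sup g}{4-2\sup g}.\tag{21}$$
*For any regularizer on $\mathbb R^3$, every such $g$ occurs with $C=Q=\mathbb R^3$, $A=I$ and a unique solution. Some functions satisfying (21) do not occur when $\dim H_1\le2$.*

*Proof.* Necessity follows from Lemma 8, Proposition 11(1), and the continuity and monotonicity of $\Phi$.

Assume (21), and put $a=\sup g$. Write $g=\liminf g_k$ with continuous $g_k:(0,1)\to[\Phi(a),a]$. For each $k$, cover $[\frac1{k+2},1-\frac1{k+2}]$ by finitely many short compact intervals $I$. Choose them, together with a number $d\in(0,1]$, so that the $2d$-neighbourhood $I^*$ of each $I$ lies in $(0,1)$ and $g_k$ oscillates by at most $1/k$ on $I^*$. Assign to $I$ the exponent
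$$\beta=\min\{1,\ \sup\nolimits_{I^*}g_k+1/k\}.$$
Then $\beta>\Phi(a)$, and $g_k\le\beta\le g_k+2/k$ on $I^*$. List the triples $(I,d,\beta)$ in order of increasing $k$, and apply Lemma 13.

Fix $\delta$, and suppose the $n$th triple was chosen at stage $k$. Apply Lemma 13(1) if $\delta\in I_n^*$, and Lemma 13(2) otherwise. In both cases,
$$e_\delta(t)\le5t^{g_k(\delta)}/\delta\qquad(t_{n+1}\le t\le t_n).$$
Hence $\operatorname{ord}(\delta)\ge g(\delta)$.

For every large $k$, some interval $I_n$ of stage $k$ contains $\delta$. Lemma 13(3) then gives
$$e_\delta(s_n)\ge s_n^{g_k(\delta)+2/k}/16 .$$
Hence $\operatorname{ord}(\delta)\le g(\delta)$.

Finally, let $g=3/5$ except that $g(1/2)=\Phi(3/5)=3/14$. This function satisfies (21). Since $3/5>1/2$ and $3/14<1/4$, Proposition 11(2) excludes it when $\dim H_1\le2$. $\square$

**Remark 15.** In Theorem 14 the slow rate is exhibited along a sequence of parameters $t$, which is all that Definition 7 requires. Theorem 9(2) is stronger in this respect: it gives $e_\delta(t)=t^{g(\delta)+o(1)}$ as $t\to0$ whenever $g_k(\delta)\to g(\delta)$. We have not classified the order functions in the plane, and we do not claim that dimension four is minimal in Theorem 9.
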